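# The Threshold for Weak Overtaking Optimality in Infinite-Horizon Control Problems with Growing Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smooth autonomous or time-periodic infinite-horizon control problems in which utility is multiplied by a smooth weight $w(t)$ with a convergent growth rate. The weight may grow, as it does under a negative discount rate. We consider regular processes, that is, bounded, interior and smooth processes with a uniformly controllable linearization. Suppose that there are at least two independent controls and that $\int^\infty dt/w<\infty$. We prove that, for almost every perturbation of the utility from an explicit finite-dimensional space, no regular process whose current-value shadow price stays away from zero is weakly overtaking optimal. Neither convexity nor stability is assumed. If the integral diverges, every regular extremal satisfying a uniform second-order condition is weakly overtaking optimal among uniformly close processes. For the local optimality of Aseev and Veliov, the obstruction is $\int^\infty dt/\sqrt w<\infty$. In a class of concave models, both tests are generically exact criteria for existence. With a single control, the nonexistence theorem fails on an open set of periodic problems.

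**Keywords:** infinite horizon, overtaking optimality, negative discount, Cass criterion, generic properties.

**AMS (MOS) subject classification:** 49J15, 49K15, 91B62

## 1 Introduction

When population or productivity grows quickly, the detrended form of an optimal growth model gives more weight to the distant future than to the present. Its objective is $\int_0^\infty w(t)g\,dt$ with an increasing weight, for instance $w(t)=e^{-\rho t}$ with $\rho<0$. The integral then typically diverges, and controls are compared by the overtaking criterion [10]. This paper asks how fast $w$ may grow before even the weak form of that criterion ceases to have solutions.

The maximum principle does not reveal such a limit. Following [4, 1], Aseev and Veliov [2] proved it in normal form, with an explicit adjoint variable, whenever the discount rate dominates the growth rates of the problem. For dissipative systems their condition admits negative $\rho$, and their economic example is presented as having a solution in that range. Later necessary conditions [3, 6, 15] need weaker assumptions, but in this example they select the same control. We shall see that this control is not optimal. For problems linear in the state and control, a necessary and sufficient condition is given in [7], as an inequality to be checked against all admissible controls.

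Limits of this kind are known for concave one-sector models. Koopmans [16] showed that a negative discount rate leaves no optimal path; see also Brock and Gale [8]. Cass [11] characterized efficient paths by the divergence of a series of reciprocal prices. Mitra and Zilcha [17] gave a criterion of this type for weakly maximal programs with changing technology and tastes. Balasko and Shell [5] proved a many-commodity analogue for overlapping generations.

The mechanism in these results is to hold slightly less capital forever, measured at shadow prices. A system with fewer controls than states cannot move its state in an arbitrary direction. Moreover, the price vector of a nonconvex problem may rotate or behave chaotically. It is therefore unclear whether the value of capital can be kept below its reference level at all late times, as overtaking requires.

Our main result is that, with two or more controls, this can generically be done along every regular extremal whose price stays away from zero. For such extremals, under a second-order condition, weak overtaking optimality among nearby processes is equivalent to
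$$\int_0^\infty \frac{dt}{w(t)}=\infty. \tag{1}$$
For power weights the threshold is thus linear growth, however stable the system may be. The restriction on the number of controls cannot be removed. With one control, a rotating price vector can make a process weakly overtaking optimal under any prescribed negative discount rate, and this persists under perturbation.

The proof reduces overtaking to an approximate tracking problem for the linearized system, whose output is the value of capital. We then show that the obstructions to tracking have arbitrarily high codimension. Counting jets in this way is familiar from the theory of singular trajectories [12]. The role of the second control is related to two known facts: non-square linear systems generically have no zeros [13], and generic underdetermined differential operators are right invertible [14]. The differential inequality in the sufficiency proofs is a continuous-time form of Cass's argument.

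Section 2 contains the main theorem and Section 3 its proof. Section 4 treats two cases that need no genericity. Section 5 gives global existence criteria for concave problems, and Section 6 the counterexample with one control. Section 7 returns to the economic example of [2].

## 2 Statement of the problem and main result

Let $G\subset R^n$ be open, let $U\subset R^m$ be closed with nonempty interior, and put $\Omega=G\times\operatorname{int}U$. Problem (P) consists in maximizing, as $T\to\infty$,
$$J_T(u)=\int_0^T w(t)\,g(t,x(t),u(t))\,dt$$
subject to
$$\dot x(t)=f(t,x(t),u(t)),\qquad x(0)=x_0,\qquad u(t)\in U.$$
A process $(x(\cdot),u(\cdot))$ is *admissible* if $u$ is measurable and locally bounded and $x$ exists in $G$ on $[0,\infty)$.

**Assumption (A1):** *The functions $f$ and $g$ are $C^\infty$ in a neighborhood of $R\times G\times U$ and are $1$-periodic in $t$, or independent of $t$. The matrix $f_u$ has rank $m$.*

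**Assumption (A2):** *The weight $w$ is positive and $C^\infty$. The discount rate $r=-\dot w/w$ has bounded derivatives of all orders and tends to a limit $\rho\in R$ as $t\to\infty$.*

Examples are $w(t)=e^{-\rho t}(1+t)^a\ln^b(e+t)$. With $R_0=\sup|r|$ we have
$$w(t)\le e^{R_0|t-s|}w(s),\qquad s,t\ge0. \tag{2}$$

Fix an admissible process $(x_*,u_*)$ and write $\Delta J_T=J_T(u)-J_T(u_*)$. An admissible process $(x,u)$ *overtakes* it if $\liminf_{T\to\infty}\Delta J_T>0$.

**Definition 1:** *The process $(x_*,u_*)$ is*

- *weakly overtaking optimal (WOO) if no admissible process overtakes it;*
- *WOO in a tube if, for some $\delta>0$, no admissible process with $\sup_t(\|x-x_*\|+\|u-u_*\|)\le\delta$ overtakes it;*
- *locally weakly overtaking optimal (LWOO) if, for some $\delta>0$, no admissible process with $\operatorname{meas}\{t\ge0:u(t)\ne u_*(t)\}\le\delta$ overtakes it.*

The third notion is that of [2, Definition 1]. A WOO process has both local properties.

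Let $A(t)$, $B(t)$, $g_x(t)$, $g_u(t)$ be the values of $f_x$, $f_u$, $g_x$, $g_u$ along the process. Let $K(t,s)$ be the Cauchy matrix of $A(\cdot)$. A superscript $*$ denotes transposition. A *variation* is a solution $(y,v)$ of
$$\dot y=A(t)y+B(t)v \tag{3}$$
with $v$ measurable and locally bounded.

**Definition 2:** *The process is regular if the following conditions hold.*

*(R1) The points $(x_*(t),u_*(t))$ lie in a compact subset of $\Omega$.*

*(R2) The control $u_*$ is $C^\infty$, with bounded derivatives of all orders.*

*(R3) For every $\tau>0$ there is $c(\tau)>0$ such that*
$$\int_t^{t+\tau}K(t+\tau,s)B(s)B(s)^*K(t+\tau,s)^*\,ds\ \ge\ c(\tau)I,\qquad t\ge0.$$

Condition (R3) holds for linear autonomous systems satisfying the Kalman condition. It follows from (R1) when $m=n$. In the usual control-affine models, (R2) is automatic for the extremals defined next; see Lemma 2(c).

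A process satisfying (R1) is an *extremal* if there is a locally absolutely continuous function $\xi$ such that, almost everywhere,
$$\dot\xi=r(t)\xi-A(t)^*\xi-g_x(t),\qquad B(t)^*\xi+g_u(t)=0. \tag{4}$$
Here $\xi$ is the current-value shadow price and $\psi=w\xi$ is the adjoint variable. Under (R3), $\xi$ is unique.

Let $Q(t)$ be the Hessian in $(x,u)$ of $H=g+\langle\xi(t),f\rangle$ along the extremal. The *uniform second-order condition* requires a number $\kappa>0$ such that
$$\int_0^T w\langle Q\eta,\eta\rangle\,dt\le-\kappa\int_0^T w\|\eta\|^2dt \tag{5}$$
for every $T>0$ and every variation $\eta=(y,v)$ with $y(0)=y(T)=0$.

Finally, put $N=3n+4$ and let $\Phi$ be one of the following two spaces. The first is allowed only when $f$ and $g$ are autonomous.

- $\Phi_{\rm aut}$ consists of the functions $\varphi=a_0(x)+\langle a_1(x),u\rangle$, where $a_0$ and $a_1$ are polynomials of degree at most $N$.
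- $\Phi_{\rm per}$ consists of the functions $\varphi=\langle a(t),x\rangle+\langle b(t),u\rangle$, where $a$ and $b$ are $1$-periodic trigonometric polynomials of degree at most $N$.

**Theorem 1.** *Assume (A1) and (A2).*

*(i) Let $m\ge2$. There is a set $\mathcal N\subset\Phi$ of Lebesgue measure zero, independent of $x_0$ and depending on $w$ only through $\rho$, with the following property. Replace $g$ by $g+\varphi$, where $\varphi\in\Phi\setminus\mathcal N$, and let $(x_*,u_*)$ be a regular process. Suppose that either*

- *$\int_0^\infty w^{-1}dt<\infty$ and the process is WOO in a tube, or*
- *$\int_0^\infty w^{-1/2}dt<\infty$ and the process is LWOO.*

*Then the process is an extremal and $\liminf_{t\to\infty}\|\xi(t)\|=0$.*

*(ii) Let $m\ge1$ and $\int_0^\infty w^{-1}dt=\infty$. Then every regular extremal satisfying (5) is WOO in a tube. No perturbation of $g$ is needed.*

*Consequently, for $m\ge2$ and $\varphi\notin\mathcal N$, a regular extremal satisfying (5) and $\liminf\|\xi(t)\|>0$ is WOO in a tube if and only if (1) holds.*

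By (4), the conclusion of (i) is impossible if the marginal utility $(g+\varphi)_u$ stays away from zero. When $\rho<0$ both integrals converge, so generically no such regular process is optimal in any sense of Definition 1. In (i) it suffices that the process be regular from some time on, because optimality passes to tails and $\mathcal N$ is unchanged by integer time shifts.

Part (i) does not exclude optimal processes whose price approaches zero, and it makes no claim about nonregular ones. Interiority cannot be dropped. For $\dot x=-x+u$, $u\in[0,1]^2$ and $g=x_1+x_2+u_1+u_2$, the control $u\equiv(1,1)$ is optimal on every horizon and for every weight, also after a small perturbation of $g$.

## 3 Proof of the main result

We call a process *$\gamma$-optimal* if $\gamma=1$ and it is WOO in a tube, or if $\gamma=1/2$ and it is LWOO. The letter $C$ denotes constants independent of time.

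In Lemmas 1 and 2 we assume only (R1) and the case $\tau=1$ of (R3). These give the following correction estimate. If $1\le t_2-t_1\le2$, then for any vectors $y_1,y_2$ and any integrable $e$, the equation $\dot y=Ay+Bv+e$ has a solution with $y(t_i)=y_i$ and
$$\sup_{[t_1,t_2]}(\|y\|+\|v\|)\le C\Big(\|y_1\|+\|y_2\|+\int_{t_1}^{t_2}\|e\|\,dt\Big). \tag{6}$$
To obtain it, take $v=0$ before $t_2-1$ and $v=B^*K(t_2,\cdot)^*c$ afterwards, and determine $c$ by inverting the matrix in (R3).

For a variation $(y,v)$ put
$$\Lambda_T=\int_0^T w\,(\langle g_x,y\rangle+\langle g_u,v\rangle)\,dt .$$
We first show that sufficiently small variations can be realized on the whole half-line.

**Lemma 1.** *Let $\inf w>0$ and let the process be $\gamma$-optimal. Let $(y,v)$ be a variation with $y(0)=0$ and $\|y\|+\|v\|\le a_k$ on $[k,k+1]$, where $a_k>0$ and*
$$\sum_{k\ge0}\big(w(k)a_k^2\big)^\gamma<\infty .$$
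*Then $\liminf_{T\to\infty}\Lambda_T\le0$.*

**Proof.** If $\gamma=1$, put $\alpha_k=1$. If $\gamma=1/2$, put $\alpha_k=c_0\sqrt{w(k)}\,a_k$, with $c_0>0$ so small that $\sum\alpha_k\le\min\{1,\delta\}$. In both cases
$$\sup_k a_k/\alpha_k<\infty,\qquad S:=\sum_k w(k)a_k^2/\alpha_k<\infty.$$
Fix a small $\varepsilon>0$ and put $b_k=\varepsilon^2a_k^2/\alpha_k$. We construct a process by induction so that $z=x-x_*$ satisfies $z(k)=\varepsilon y(k)$ for all $k$. The constants below do not depend on $k$ or $\varepsilon$.

Divide $[k,k+1)$ into $j$ equal intervals, and let $E_k$ consist of the initial fraction $\alpha_k$ of each. Put $\chi=\alpha_k^{-1}1_{E_k}$. For every bounded measurable $h$, the integral $\int_k^t(\chi-1)h\,ds$ tends to zero as $j\to\infty$, uniformly in $t\in[k,k+1]$. Choose $j$ so large that its norm is at most $b_k/\varepsilon$ for both
$$h=K(k,\cdot)Bv\qquad\text{and}\qquad h=w\langle g_u,v\rangle/w(k),$$
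and so large that
$$W:=\int_k^{k+1}\chi\,K(k+1,s)BB^*K(k+1,s)^*ds\ \ge\ \tfrac12c(1)I.$$

For $c\in R^n$ with $\|c\|\le\varepsilon a_k$, consider on this interval the control
$$u=u_*+\chi\,\big(\varepsilon v+B^*K(k+1,\cdot)^*c\big).$$
It satisfies
$$\sup\|u-u_*\|\le C\varepsilon a_k/\alpha_k,\qquad \int_k^{k+1}\|u-u_*\|\,dt\le C\varepsilon a_k,\qquad\int_k^{k+1}\|u-u_*\|^2dt\le Cb_k.$$
For small $\varepsilon$, Gronwall's inequality shows that the process stays in a fixed compact tube in $\Omega$ around the reference process, and that $\|z\|\le C\varepsilon a_k$. Taylor's formula and variation of constants give
$$z(t)=\varepsilon y(t)+\int_k^t\chi\,K(t,s)BB^*K(k+1,s)^*c\,ds+e_c(t),\qquad\|e_c(t)\|\le Cb_k .$$

The map $c\mapsto-W^{-1}e_c(k+1)$ is continuous. For small $\varepsilon$ its values have norm at most $Cb_k\le\varepsilon a_k$, so it has a fixed point by Brouwer's theorem. For this $c$ we have $z(k+1)=\varepsilon y(k+1)$, which completes the induction step. We also have $\|c\|\le Cb_k$, and hence $\|z-\varepsilon y\|\le Cb_k$ on $[k,k+1]$.

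Now expand $g$ and use (2) and the choice of $j$. The contribution of any initial part of $[k,k+1]$ to $\Delta J_T-\varepsilon\Lambda_T$ is at most $Cw(k)b_k$ in absolute value. Therefore
$$|\Delta J_T-\varepsilon\Lambda_T|\le C\varepsilon^2S\qquad\text{for all }T\ge0.$$
The new process is uniformly $O(\varepsilon)$-close to the reference one, and the two controls differ on a set of measure at most $\sum\alpha_k$. Thus $\gamma$-optimality gives $\liminf\Lambda_T\le C\varepsilon S$. It remains to let $\varepsilon\to0$. □

**Lemma 2.** *(a) If $\inf w>0$, a $\gamma$-optimal process is an extremal.*

*(b) The price $\xi$ of an extremal is unique and bounded. For every variation with $y(0)=0$,*
$$\Lambda_T=-w(T)\langle\xi(T),y(T)\rangle. \tag{7}$$

*(c) If $U$ is convex, $f$ is affine in $u$ and $g_{uu}$ is negative definite, then an extremal satisfies (R2) after a change of $u_*$ on a null set.*

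**Proof.** (a) Fix an integer $j\ge1$ and consider variations on $[0,j]$ with $y(0)=0$. If $y(j)=0$, extend the variation by zero and apply Lemma 1 to $\pm(y,v)$. This gives $\Lambda_j=0$. Hence there is a vector $c$ such that $\Lambda_j=-\langle c,y(j)\rangle$ for all $v$.

Let $\dot\psi=-A^*\psi-wg_x$ and $\psi(j)=c$. Then
$$0=\Lambda_j+\langle c,y(j)\rangle=\int_0^j\langle B^*\psi+wg_u,v\rangle\,dt$$
for all $v$, so $\xi=\psi/w$ satisfies (4) on $[0,j]$. The difference $q$ of two such functions $\psi$ satisfies $\dot q=-A^*q$ and $B^*q=0$ on $[0,1]$. It vanishes by (R3). Thus the functions obtained for different $j$ agree.

(b) The last argument also proves uniqueness. By (3) and (4), every variation satisfies
$$\frac{d}{dt}\langle\psi,y\rangle=-w(\langle g_x,y\rangle+\langle g_u,v\rangle).$$
This gives (7). Integrating it along a variation from (6) that joins a unit vector at time $t$ to zero at time $t+1$ gives $\|\psi(t)\|\le Cw(t)$.

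(c) The equation $f_u(t,x)^*\xi+g_u(t,x,u)=0$ has at most one solution $u\in\operatorname{int}U$. By the implicit function theorem, this solution is a smooth function $\hat u(t,x,\xi)$ on an open set. By (R1) and (b), the point $(t\bmod1,x_*(t),\xi(t))$ stays in a compact subset of that set. Substitute $u_*=\hat u(t,x_*,\xi)$ into the state and adjoint equations and differentiate repeatedly, using (A2). □

We next describe the possible limits of a regular extremal at infinity. For $\varphi\in\Phi$, a *$\varphi$-arc* is a $C^\infty$ map $(x,u,\xi)$ from an open interval into $\Omega\times(R^n\setminus\{0\})$ such that $\dot x=f(t,x,u)$,
$$\dot\xi-\rho\xi+A^*\xi+g_x+\varphi_x=0,\qquad B^*\xi+g_u+\varphi_u=0, \tag{8}$$
and the linearization is controllable on every subinterval. Here $A$ and $B$ are evaluated along the arc. Controllability means that $\dot q=-A^*q$ and $B^*q=0$ on a subinterval imply $q=0$ there.

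The following lemma is the central step.

**Lemma 3.** *Let $m\ge2$. There is a null set $\mathcal N\subset\Phi$ such that the following holds on every $\varphi$-arc with $\varphi\notin\mathcal N$. If a finite signed measure $\mu$ and a right-continuous function $q$ of locally bounded variation satisfy*
$$dq+A^*q\,dt=\xi\,d\mu,\qquad B^*q=0, \tag{9}$$
*then $\mu=0$.*

**Proof.** *Step 1. Degenerate points.* Call a time $t_0$ on an arc *moving* if $\Phi=\Phi_{\rm per}$, or if $\Phi=\Phi_{\rm aut}$ and $\dot x(t_0)\neq0$. Call it *degenerate* if near $t_0$ one of the representations
$$\xi=q\qquad\text{or}\qquad\xi=\theta\,(\dot q+A^*q) \tag{10}$$
holds, with a smooth scalar function $\theta$ and a smooth function $q$ such that $B^*q=0$. We show that for almost every $\varphi$, no $\varphi$-arc has a degenerate moving point.

Cover $R\times\Omega$ by countably many open sets on which $\ker f_u^*$ has a smooth basis, given by the columns of an $n\times(n-m)$ matrix $M(t,x,u)$. Fix one of these sets and one of the two representations. Write $q=Mc$ with $c(t)\in R^{n-m}$.

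Let the vector $\zeta$ consist of $t_0$, $x(t_0)$, and the derivatives at $t_0$ of orders $0,\dots,N+1$ of the $n+1$ scalar functions $(u,c,\theta)$. At moving points, $\zeta$ ranges over an open set $Z$ of dimension $(n+1)(N+3)$.

The state equation and (10) determine from $\zeta$ the derivatives of $x$ up to order $N+1$ and those of $\xi$ up to order $N$. Hence the derivatives at $t_0$ of orders $0,\dots,N-1$ of the left-hand sides of (8) define a smooth map
$$\mathcal E:Z\times\Phi\to R^{(n+m)N}.$$
This map is affine in $\varphi$. Its linear part sends $\varphi$ to the $(N-1)$-jet at $t_0$ of $(\varphi_x,\varphi_u)$ along the curve $(t,x(t),u(t))$.

We claim that the linear part is onto. For $\Phi_{\rm per}$ this holds because trigonometric polynomials of degree at most $N$ have arbitrary $(N-1)$-jets at a given point.

For $\Phi_{\rm aut}$, let smooth target functions $(p(t),b(t))$ be given. Since $\dot x(t_0)\ne0$, there is a smooth function $\tau$ near $x(t_0)$ with $\tau(x(t))=t$. For a point $X$ near $x(t_0)$ define
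$$a_1(X)=b(\tau(X)),\qquad \tilde p(t)=p(t)-Da_1(x(t))^*u(t),$$
$$a_0(X)=\int_{t_0}^{\tau(X)}\langle\tilde p,\dot x\rangle\,ds+\big\langle\tilde p(\tau(X)),\,X-x(\tau(X))\big\rangle .$$
Then $\nabla a_0(x(t))=\tilde p(t)$, so $a_0+\langle a_1,u\rangle$ has gradient $(p,b)$ along the curve. Replacing $a_0$ and $a_1$ by their Taylor polynomials of degree $N$ preserves the required jet. The claim follows.

Thus $\mathcal E$ is a submersion, and its zero set is a submanifold of codimension $(n+m)N$. Since $m\ge2$ and $N=3n+4$,
$$(n+m)N-\dim Z=(m-1)N-3(n+1)>0.$$
The zero set therefore has dimension less than $\dim\Phi$, and its projection to $\Phi$ is null. Let $\mathcal N_1$ be the union of these countably many projections.

*Step 2. Steady states.* This step is needed only for $\Phi_{\rm aut}$; otherwise put $\mathcal N_2=\emptyset$. Let $\Sigma$ be the set of points of $\Omega$ at which $f=0$ and the pair $(A,B)$ satisfies the Kalman condition. At such a point the matrix $(sI-A,\,B)$ has rank $n$ for every complex $s$. In particular, $\Sigma$ is an $m$-dimensional manifold.

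We use Brunovský's normal form [9]. For a controllable pair with $\operatorname{rank}B=m$, there are positive integers $n_1,\dots,n_m$ with sum $n$ and linear coordinates with the following property. The smooth solutions of $\dot y-Ay\in\operatorname{range}B$ are exactly the functions made of the blocks $(z_i,\dot z_i,\dots,z_i^{(n_i-1)})$, with arbitrary smooth $z_i$. Hence, for constant $\xi$,
$$\langle\xi,y\rangle=\sum_{i=1}^mP_i(d/dt)\,z_i . \tag{11}$$
The map $\xi\mapsto(P_1,\dots,P_m)$ is a linear isomorphism onto the tuples of real polynomials with $\deg P_i<n_i$.

Let $D\subset\Sigma\times R^n$ be the set of triples $(x,u,\xi)$ for which the $P_i$ have a common complex root $s$. Equivalently, for some $s$ the vector $\xi$ annihilates every complex $y$ with $(sI-A)y\in\operatorname{range}B$. This space of vectors $y$ depends continuously on $(s,x,u)$, so $D$ is $\sigma$-compact.

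Each section of $D$ over a point of $\Sigma$ is null in $R^n$. Indeed, a nonzero $P_1$ has finitely many roots, and $P_2$ vanishes at one of them only on a finite union of proper subspaces. By Fubini's theorem, $D$ is null in the $(n+m)$-dimensional manifold $\Sigma\times R^n$.

Let $\mathcal N_2$ be the $\sigma$-compact set of those $\varphi$ for which some point of $D$ is a constant solution of (8). Write $\varphi=\varphi'+\langle\ell,(x,u)\rangle$, where $\ell\in R^{n+m}$ and $\varphi'$ lies in a fixed complementary subspace. For fixed $\varphi'$, equations (8) express $\ell$ as a smooth function of $(x,u,\xi)\in\Sigma\times R^n$. A smooth map between manifolds of equal dimension takes null sets to null sets. Fubini's theorem now shows that $\mathcal N_2$ is null.

*Step 3. Vanishing of the measure.* Let $\varphi\notin\mathcal N:=\mathcal N_1\cup\mathcal N_2$, and let (9) hold. We show that every open subinterval $I$ contains a smaller one on which $\mu=0$.

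Suppose first that $I$ has no moving point. Then $\Phi=\Phi_{\rm aut}$ and $x$ is constant on $I$. So is $u$, because $B\dot u=0$. Differentiating (8) gives $\ddot\xi=(\rho I-A^*)\dot\xi$ and $B^*\dot\xi=0$, so $\xi$ is constant by controllability. Since $\varphi\notin\mathcal N_2$, the polynomials $P_i$ have no common root.

For every smooth variation with compact support in $I$, integration by parts in (9) gives
$$\int\langle\xi,y\rangle\,d\mu=-\int\langle B^*q,v\rangle\,dt=0.$$
By (11), $P_i(-d/dt)\mu=0$ in the sense of distributions for every $i$. Bézout's identity yields $\mu=0$ on $I$.

Otherwise, shrink $I$ so that all its points are moving. The function $B^*\xi$ cannot vanish identically there, since that would give the first representation in (10). Shrink $I$ again so that $B^*\xi\ne0$ throughout. Differentiating $B^*q=0$ gives
$$B^*\xi\,d\mu=(B^*A^*-\dot B^*)\,q\,dt .$$
Hence $d\mu=\langle h(t),q(t)\rangle\,dt$ with a smooth function $h$. Equation (9) becomes a linear differential equation with smooth coefficients, so $q$ is smooth. A point where $\langle h,q\rangle\ne0$ would be degenerate, with $\theta=1/\langle h,q\rangle$. Thus $\mu=0$ on this interval.

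On an interval where $\mu=0$, controllability gives $q=0$. So $q$ vanishes on a dense set, and by right-continuity it vanishes everywhere. Then $\xi\,d\mu=0$. Since $\xi$ has no zeros, $\mu=0$. □

From now until the end of the proof of part (i), $g$ stands for $g+\varphi$ with $\varphi\notin\mathcal N$.

**Lemma 4.** *Consider a regular extremal with $\liminf\|\xi(t)\|>0$, and let $0<\varepsilon\le1$. There are $C$ and $k_0\geq 1$ such that for every integer $k\ge k_0$ some variation $(y_k,v_k)$, supported in $[k-1,k+2]$, satisfies*
$$\|y_k\|+\|v_k\|\le C,\qquad\langle\xi,y_k\rangle\le\varepsilon\ \text{ everywhere},\qquad\langle\xi,y_k\rangle\le-1\ \text{ on }[k,k+1].$$

**Proof.** Suppose not. Then there are integers $k_j\to\infty$ for which no such variation exists with $C=j$. By (R1), (R2), (4) and Lemma 2(b), a subsequence of the shifts $(x_*,u_*,\xi)(k_j+\cdot)$ converges locally uniformly to a smooth limit. This limit is a $\varphi$-arc on $R$: we have $r(t)\to\rho$, and both (R3) and the lower bound on $\|\xi\|$ pass to the limit.

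Work on this arc, with its own $A$, $B$, $K$ and $\xi$. Consider the functions $\langle\xi,y\rangle$ obtained from variations on $[-1,2]$ with $y(-1)=y(2)=0$. We claim that they are dense in the space of continuous functions on $[-1,2]$ that vanish at both ends.

Let a finite signed measure $\mu$ on $(-1,2)$ annihilate all of them, and put
$$q_0(t)=\int_{(-1,t]}K(s,t)^*\xi(s)\,d\mu(s).$$
This function solves the first equation in (9). For each of the variations considered,
$$\int_{-1}^2\langle B^*q_0,v\rangle\,dt=-\int\langle\xi,y\rangle\,d\mu=0.$$
Thus the left-hand side, as a functional of $v$, vanishes on the kernel of $v\mapsto y(2)$. It follows that $B^*q_0=B^*K(2,\cdot)^*c$ almost everywhere, for some vector $c$. The right-continuous function $q=q_0-K(2,\cdot)^*c$ then satisfies (9), and $\mu=0$ by Lemma 3. The claim follows from the Hahn–Banach theorem.

Approximate a nonpositive function that equals $-2$ on $[0,1]$ and vanishes at the ends. We obtain a variation with $\langle\xi,y\rangle\le-3/2$ on $[0,1]$ and $\langle\xi,y\rangle\le\varepsilon/2$ on $[-1,2]$. It solves equation (3), shifted by $k_j$, up to an error that tends to zero uniformly. Remove this error by (6) on $[-1,0]$ and $[0,2]$, with zero boundary values. For large $j$ the corrected variations satisfy the required inequalities and are uniformly bounded, a contradiction. □

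**Proof of Theorem 1(i).** The process is $\gamma$-optimal and $\int w^{-\gamma}dt<\infty$. By (2), $\sum w(k)^{-\gamma}<\infty$ and $\inf w>0$. By Lemma 2 the process is an extremal.

Suppose that $\liminf\|\xi\|>0$. Apply Lemma 4 with $\varepsilon=e^{-R_0}/4$ and form the locally finite sum
$$(y,v)=\sum_{k\ge k_0}\frac{(y_k,v_k)}{w(k)} .$$
Lemma 1 applies to this variation with $a_k=C/w(k)$. On the other hand, for $t\in[k,k+1]$ and $k\ge k_0$,
$$\langle\xi(t),y(t)\rangle\le-\frac1{w(k)}+\frac\varepsilon{w(k-1)}+\frac\varepsilon{w(k+1)}\le-\frac1{2w(k)} .$$
By (7) and (2), $\Lambda_T\ge e^{-R_0}/2$ for all $T\ge k_0$. This contradicts Lemma 1. □

**Proof of Theorem 1(ii).** Let $(x,u)$ be admissible, put $\zeta=(z,v)=(x-x_*,u-u_*)$, and suppose that $\sup\|\zeta\|\le\delta$ with $\delta$ small. Write $|\zeta|_T^2=\int_0^Tw\|\zeta\|^2dt$. Integration by parts and (4) give
$$\Delta J_T=-w(T)\langle\xi(T),z(T)\rangle+\int_0^Tw\,\big[H(t,x,u)-H(t,x_*,u_*)-\langle H_x(t,x_*,u_*),z\rangle\big]dt. \tag{12}$$
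Since $\xi$ is bounded and $H_u=0$ along the extremal,
$$\Delta J_T\le Cw(T)\|z(T)\|+\tfrac12\int_0^Tw\langle Q\zeta,\zeta\rangle\,dt+C\delta|\zeta|_T^2 .$$

We have $\dot z=Az+Bv+e$ with $\|e\|\le C\delta\|\zeta\|$. For $T\ge1$, divide $[0,T]$ into intervals with lengths in $[1,2]$. By (6), the same inhomogeneous equation has a solution $\zeta'$ whose state component equals $z(T)$ at $T$ and vanishes at all other division points, with
$$|\zeta'|_T^2\le C\delta^2|\zeta|_T^2+Cw(T)\|z(T)\|^2 .$$
Condition (5) applies to $\zeta-\zeta'$. As $Q$ is bounded, it follows that
$$\int_0^Tw\langle Q\zeta,\zeta\rangle\,dt\le-\frac\kappa4|\zeta|_T^2+C|\zeta'|_T^2 .$$
For sufficiently small $\delta$ we obtain
$$\Delta J_T\le Cw(T)\|z(T)\|-\frac\kappa{16}|\zeta|_T^2 .$$

Suppose that $\Delta J_T\ge\varepsilon>0$ for all $T\ge T_0$, where $T_0\ge1$. Then $F(T)=\varepsilon+\frac\kappa{16}|\zeta|_T^2$ satisfies $F\le Cw\|z\|$ on $[T_0,\infty)$. Hence $\dot F\ge\frac\kappa{16}w\|z\|^2\ge cF^2/w$ there, with some $c>0$. Integrating gives $\int_{T_0}^\infty dt/w\le1/(c\varepsilon)$, contrary to the hypothesis. □

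## 4 Fully actuated systems and convergent processes

In two cases no perturbation of the utility is needed, and a single control is allowed. Assumptions (A1) and (A2) remain in force. In the first case the classical mechanism of [11, 17] applies directly.

**Corollary 1.** *Let $m=n$ and $\int_0^\infty w^{-\gamma}dt<\infty$, where $\gamma\in\{1,1/2\}$. Every $\gamma$-optimal process satisfying (R1) is an extremal with $\liminf\|\xi(t)\|=0$.*

**Proof.** The inverse $B(t)^{-1}$ is bounded, so (R3) holds and Lemma 2 applies. Suppose that $\liminf\|\xi\|>0$. Choose a locally Lipschitz function $y$ with $y(0)=0$ and $y=-\xi/(w\|\xi\|^2)$ for large $t$, and put $v=B^{-1}(\dot y-Ay)$. Then $\|y\|+\|v\|\le C/w$, and $\Lambda_T=1$ for large $T$. This contradicts Lemma 1. □

The second case extends Koopmans' conclusion to convergent processes in any dimension. Under a negative discount rate, a controllable interior turnpike must be a critical point of the utility.

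**Corollary 2.** *Let $f$ and $g$ be autonomous and let $\rho<0$. Suppose that a process is LWOO, or WOO in a tube, and converges to a point $(\bar x,\bar u)\in\Omega$ at which the pair $(\bar A,\bar B)=(f_x,f_u)$ satisfies the Kalman condition. Then $g_x(\bar x,\bar u)=0$ and $g_u(\bar x,\bar u)=0$.*

**Proof.** After discarding an initial interval, we have (R1) and the case $\tau=1$ of (R3). So the process is an extremal with bounded $\xi$. As in Step 3 of Lemma 3, every limit of shifts of $\xi$ is constant. Such a constant solves
$$(\rho I-\bar A^*)\bar\xi=g_x(\bar x,\bar u),\qquad\bar B^*\bar\xi=-g_u(\bar x,\bar u).$$
By controllability this system has at most one solution, so $\xi(t)\to\bar\xi$. We must show that $\bar\xi=0$.

If not, one of the polynomials in (11) is nonzero. Choose $s\in(\rho,\rho/2)$ that is not a root of it. There are then real vectors $\bar y,\bar v$ with $s\bar y=\bar A\bar y+\bar B\bar v$ and $\langle\bar\xi,\bar y\rangle=-1$. The pair $e^{st}(\bar y,\bar v)$ solves (3) with an error $o(e^{st})$. Correcting it by (6) on each unit interval gives a variation with
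$$y(0)=0,\qquad (y,v)=e^{st}\big((\bar y,\bar v)+o(1)\big).$$
Note that $w(t)=e^{(-\rho+o(1))t}$. Since $s<\rho/2$, Lemma 1 applies. Since $s>\rho$, formula (7) gives $\Lambda_T\to\infty$, a contradiction. □

## 5 Concave problems with dominating discount

We now show that both integral tests are sharp for global existence.

**Assumption (A3):** *The set $U$ is convex, $G=R^n$ and $f=A(t)x+B(t)u$. For some $\lambda<\rho\le0$ we have $\|K(t,s)\|\le Ce^{\lambda(t-s)}$ whenever $t\ge s$. For some $\kappa>0$, the function $g+\kappa\|u\|^2$ is concave in $(x,u)$ on $X\times U$, where $X$ is a convex set containing all admissible trajectories.*

Fix $\rho'\in(\lambda,\rho)$. By (A2),
$$w(t)\le Ce^{-\rho'(t-s)}w(s),\qquad t\ge s. \tag{13}$$

**Theorem 2.** *Assume (A1)–(A3).*

*(i) Suppose that an admissible process has a bounded solution $\xi$ of the differential equation in (4), and that $u_*(t)$ maximizes $g(t,x_*(t),u)+\langle\xi(t),B(t)u\rangle$ over $U$ for almost every $t$. Then the process is WOO if $\int_0^\infty w^{-1}dt=\infty$, and it is LWOO if $\int_0^\infty w^{-1/2}dt=\infty$.*

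*(ii) If $U$ is compact, a process with such a function $\xi$ exists for every $x_0$.*

**Proof.** (i) Let $(x,u)$ be admissible and put $z=x-x_*$, $v=u-u_*$. Identity (12), concavity and the maximum condition give
$$\Delta J_T\le-w(T)\langle\xi(T),z(T)\rangle-\kappa\int_0^Tw\|v\|^2dt. \tag{14}$$
Suppose that $\Delta J_T\ge\varepsilon>0$ for large $T$. Put
$$F(t)=\varepsilon+\kappa\int_0^tw\|v\|^2ds,\qquad h=\sqrt w\,\|v\|/F .$$
Then $\int_0^\infty h^2dt=\kappa^{-1}\int_0^\infty\dot F F^{-2}dt\le1/(\kappa\varepsilon)$.

For large $T$, inequality (14) gives $F(T)\le Cw(T)\|z(T)\|$. Use the formula $z(T)=\int_0^TK(T,s)Bv\,ds$, estimate (13), and the monotonicity of $F$. This yields
$$w(T)^{-1/2}\le C\int_0^Te^{-\beta(T-s)}h(s)\,ds,\qquad\beta=\rho'/2-\lambda>0 .$$
By Young's inequality, $w^{-1/2}\in L^2(0,\infty)$. If $v$ vanishes outside a set of finite measure, then also $h\in L^1$, and hence $w^{-1/2}\in L^1(0,\infty)$. This proves both assertions.

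(ii) All trajectories are uniformly bounded. By concavity and weak compactness, the free-endpoint problem on $[0,j]$ has a solution $(x_j,u_j)$. By the finite-horizon maximum principle, it satisfies the maximum condition with
$$\xi_j(t)=w(t)^{-1}\int_t^jw(s)K(s,t)^*g_x(s,x_j(s),u_j(s))\,ds .$$
By (13) and the differential equations, the pairs $(x_j,\xi_j)$ are uniformly bounded and uniformly Lipschitz. The maximizer over $U$ is unique and depends continuously on $(t,x,\xi)$. The limit of a locally uniformly convergent subsequence has the required properties. □

For nonexistence we use the following special case of [2, Theorem 1 and Section 4]. Under (A1)–(A3), if $g_x$ is bounded on $R\times X\times U$, every LWOO process satisfies the maximum condition with
$$\xi(t)=w(t)^{-1}\int_t^\infty w(s)K(s,t)^*g_x(s)\,ds. \tag{15}$$
To obtain this form, apply that result with the discount rate $\rho'$ and the integrand $e^{\rho't}w(t)g$.

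**Corollary 3.** *Fix $x_0$ and a weight satisfying (A2) with $\rho\le0$. Let $G=R^n$, $f=Ax+Bu$ and $g=g_0(x)-\|u\|^2/2$. Assume that:*

- *the pair $(A,B)$ satisfies the Kalman condition, and $\operatorname{rank}B=m\ge2$;*
- *the off-diagonal entries of $A$ are nonnegative, and its eigenvalues have real parts less than $\rho$;*
- *$g_0$ is smooth, has a negative definite Hessian, and has first partial derivatives between two positive constants;*
- *$U$ is a sufficiently large closed ball centered at zero.*

*Then, for almost every sufficiently small $\varphi\in\Phi_{\rm aut}$, the problem with utility $g+\varphi$ has a WOO process if and only if $\int_0^\infty w^{-1}dt=\infty$. It has an LWOO process if and only if $\int_0^\infty w^{-1/2}dt=\infty$.*

**Proof.** Let $c_1\le\partial g_0/\partial x_i\le c_2$, and take $X$ compact. For small $\varphi$, assumption (A3) holds for $g+\varphi$, and on $X\times U$ we have
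$$c_1/2\le\partial(g+\varphi)/\partial x_i\le2c_2,\qquad\|\varphi_u\|\le1.$$
Theorem 2 gives both existence statements.

Conversely, consider an LWOO process; this includes every WOO process. By (15) and (13), $\|\xi\|\le C_0$, with $C_0$ independent of the radius of $U$. For $\tau\ge0$ the matrix $e^{A^*\tau}$ has nonnegative entries, and its diagonal entries are at least $e^{A_{ii}\tau}$. So (15) and (2) also bound the components of $\xi$ below by a positive constant.

By the maximum condition, $u_*$ is the projection of $B^*\xi+\varphi_u$ onto $U$. If the radius exceeds $\|B\|C_0+1$, the process is therefore an extremal satisfying (R1). It is regular by the Kalman condition and Lemma 2(c). For $\varphi\notin\mathcal N$, Theorem 1(i) gives both nonexistence statements. □

## 6 Systems with a single control

Oscillations are known to produce weakly overtaking optimal controls in undiscounted linear examples; see [10, Example 1.2] and [15]. The following construction works for strictly concave problems and any negative discount rate.

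Fix $\rho<0$, $w=e^{-\rho t}$, $k>-\rho$ and $x_0\in R^2$. Consider
$$\dot x_1=-kx_1+x_2,\qquad\dot x_2=-kx_2+u,\qquad u\in U=[-2,2].$$
Let $A$ be the matrix of this system, and let $X$ be a closed ball containing all its trajectories. Put
$$\xi^0(t)=(\cos2\pi t,\ \sin2\pi t),\qquad a=\rho\xi^0-\dot\xi^0-A^*\xi^0,$$
$$g(t,x,u)=\langle a(t),x\rangle-u^2/2+h(t,x,u).$$

**Theorem 3.** *There is $\varepsilon>0$ with the following property. Let $h$ be smooth and $1$-periodic in $t$. Suppose that on $X\times U$ we have $\|h_x\|+|h_u|\le\varepsilon$ and that $h-u^2/4$ is concave in $(x,u)$. Then the problem has a regular WOO extremal with $\|\xi(t)\|\ge3/4$ for all $t$.*

These functions $h$ include a neighborhood of zero in $\Phi_{\rm per}$. They also include a $C^2$ neighborhood of $-c\|x\|^2$ for small $c>0$. So Theorem 1(i) fails for periodic problems with $m=1$, and no larger space of smooth perturbations restores it.

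**Proof.** Assumption (A3) holds with $\kappa=1/4$. Take the process given by Theorem 2(ii). The difference $D=\xi-\xi^0$ is a bounded solution of $\dot D=(\rho I-A^*)D-h_x$. Since $\rho+k>0$,
$$D(t)=\int_t^\infty e^{(\rho I-A^*)(t-s)}h_x\,ds .$$
Choose $\varepsilon\le1/4$ so that $\|D\|\le1/4$. The maximum condition then gives $|u_*|\le3/2$. The process is a regular extremal by the Kalman condition and Lemma 2(c).

Suppose that another process overtakes it. By (14), $\langle\xi,z\rangle<0$ for all large $t$, where $z=x-x_*$. The function $Y=e^{kt}z_1$ is $C^1$ and $\dot Y=e^{kt}z_2$. Thus
$$\xi_1Y+\xi_2\dot Y<0\qquad\text{for all large }t. \tag{16}$$

For a large integer $j$, let $(t_1,t_2)$ be the maximal interval containing $j+1/4$ on which $\xi_2>0$. Since $\|D\|\le1/4$, we have $j-1/4<t_1<j+1/4<t_2<j+3/4$ and $|\sin2\pi t_i|\le1/4$. Consequently $\xi_1(t_1)>0>\xi_1(t_2)$.

As $\xi_2(t_i)=0$, inequality (16) gives $Y(t_1)<0<Y(t_2)$. At the first zero of $Y$ in $(t_1,t_2)$ we have $\dot Y\ge0$ and $\xi_2>0$. This contradicts (16). □

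## 7 An illustrative economic example

In detrended variables, the investment model of [2, Section 6] has
$$\dot x=-(\nu+\alpha)x+u,\qquad u\ge0,\qquad g=x^\sigma-\frac b2u^2,\qquad w=e^{-\rho t},$$
where $\alpha=p/(2-\sigma)$ and $\rho=d-2\alpha$. Here $\nu>0$ is the depreciation rate, $d\ge0$ the original discount rate and $p\ge0$ the rate of technical progress, while $b>0$ and $0<\sigma\le1$. The discount is dominating when $\alpha<d+\nu$. The report [2] asserts, with a sketch of proof, that an LWOO control exists throughout this range.

Let $d/2<\alpha<d+\nu$, so that $\rho<0$. Since $g_x\ne0$, Corollary 2 shows that no process converging to a steady state with positive capital is LWOO. For $\sigma=1$, formula (15) leaves a single candidate,
$$u_*\equiv\xi/b,\qquad\xi=1/(d+\nu-p),$$
and its trajectory does converge to such a state. Hence for $\sigma=1$ and $d/2<p<d+\nu$ there is no LWOO control. The existence assertion of [2] fails in this range; its Theorem 1 is unaffected.

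This can also be checked directly. For $\sigma=1$, relation (14) is an equality with $\kappa=b/2$. Lower $u_*$ by a small constant $c>0$ on the set $\bigcup_{j\ge j_0}[j,j+j^{-2}]$, whose measure is arbitrarily small for large $j_0$. For large $T$ we get
$$\Delta J_T\ge(c_1c-c_2c^2)\,e^{-\rho T}T^{-2},$$
with positive constants $c_1,c_2$ independent of $c$ and $j_0$. For small $c$ the right-hand side tends to infinity. It is essential here that the set is unbounded. If competitors must agree with $u_*$ after a finite time, as in [15, Definition 2.3], then $w(T)z(T)\to0$ and $u_*$ is not overtaken.

Finally, take $\sigma=1$ and the critical rate $p=d/2$, and multiply the utility by $(1+t)^a$. Then $w=(1+t)^a$. By (15), the only candidate is $u_*=\xi/b$, where
$$\xi(t)=\int_t^\infty e^{-(\nu+p)(s-t)}\Big(\frac{1+s}{1+t}\Big)^ads\ \longrightarrow\ \frac1{\nu+p}>0 .$$
By Theorem 2(i) and Corollary 1, a WOO control exists exactly when $a\le1$, and an LWOO control exists exactly when $a\le2$. The candidate satisfies the maximum principle with the adjoint variable (15) for every $a$.

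## References

[1] S. M. Aseev and A. V. Kryazhimskii, The Pontryagin Maximum Principle and Optimal Economic Growth Problems, *Proc. Steklov Inst. Math.*, **257** (2007) 1–255.

[2] S. M. Aseev and V. M. Veliov, Maximum Principle for Infinite-Horizon Optimal Control Problems with Dominating Discount, Research Report 2011-06, ORCOS, Vienna University of Technology, 2011. Published in *Dyn. Contin. Discrete Impuls. Syst. Ser. B*, **19** (2012) 43–63. Citations refer to the report.

[3] S. M. Aseev and V. M. Veliov, Another View of the Maximum Principle for Infinite-Horizon Optimal Control Problems in Economics, *Russian Math. Surveys*, **74** (2019) 963–1011.

[4] J.-P. Aubin and F. H. Clarke, Shadow Prices and Duality for a Class of Optimal Control Problems, *SIAM J. Control Optim.*, **17** (1979) 567–586.

[5] Y. Balasko and K. Shell, The Overlapping-Generations Model, I: The Case of Pure Exchange without Money, *J. Econom. Theory*, **23** (1980) 281–306.

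[6] A. O. Belyakov, Necessary Conditions for Infinite Horizon Optimal Control Problems Revisited, arXiv:1512.01206.

[7] A. O. Belyakov, On a Sufficient Condition for Infinite Horizon Optimal Control Problems, arXiv:1909.07379.

[8] W. A. Brock and D. Gale, Optimal Growth under Factor Augmenting Progress, *J. Econom. Theory*, **1** (1969) 229–243.

[9] P. Brunovský, A Classification of Linear Controllable Systems, *Kybernetika*, **6** (1970) 173–188.

[10] D. A. Carlson, A. B. Haurie and A. Leizarowitz, Infinite Horizon Optimal Control. Deterministic and Stochastic Systems, Springer, Berlin, 1991.

[11] D. Cass, On Capital Overaccumulation in the Aggregative, Neoclassical Model of Economic Growth: A Complete Characterization, *J. Econom. Theory*, **4** (1972) 200–223.

[12] Y. Chitour, F. Jean and E. Trélat, Singular Trajectories of Control-Affine Systems, *SIAM J. Control Optim.*, **47** (2008) 1078–1095.

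[13] E. J. Davison and S. H. Wang, Properties and Calculation of Transmission Zeros of Linear Multivariable Systems, *Automatica*, **10** (1974) 643–658.

[14] M. Gromov, Partial Differential Relations, Springer, Berlin, 1986.

[15] D. V. Khlopin, Necessary Conditions in Infinite-Horizon Control Problem That Need No Asymptotic Assumptions, arXiv:1910.12092.

[16] T. C. Koopmans, On the Concept of Optimal Economic Growth, in: The Econometric Approach to Development Planning, *Pontif. Acad. Sci. Scripta Varia*, **28**, 1965.

[17] T. Mitra and I. Zilcha, On Optimal Economic Growth with Changing Technology and Tastes: Characterization and Stability Results, *Internat. Econom. Rev.*, **22** (1981) 221–238.
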